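# Greedy Shortlists Compete with Every Category Representation in Bi-level Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bi-level contextual bandit describes each category of arms by a short representation, opens a few categories on that basis, and recommends an arm from them. Existing analysis fixes the representation and assumes that it determines the best reward in the category. We show that, when arms are drawn independently from unknown category distributions, one polynomial-time algorithm competes with all representations at once.

The benchmark is the best policy that uses $b$ bits per category and opens $B$ categories. It knows the rewards and the distributions, and has unlimited computation. Our algorithm lists $O(b\log T)$ greedily chosen arms per category and opens $O(B\log T)$ categories. For kernel rewards of effective dimension $\widetilde d$, including the neural tangent kernel, its regret is $\widetilde O(\widetilde d\sqrt T)$ plus a term polynomial in $b$, $\widetilde d$, the number of categories and the description length of an item.

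We also prove three limits. The mean and standard deviation of a category can force linear regret. Finding the best one-bit representation is NP-hard. Without independence, competing with $b$ bits can take exponentially many rounds in $b$.

## 1 Introduction

Kernel and neural contextual bandits examine every candidate arm in every round (Valko et al., 2013; Zhou et al., 2020). To avoid this, Qi et al. proposed the bi-level method H₂N-Bandit. It represents each category by the mean and standard deviation of its arms, keeps $B$ categories, and searches only those.

Their analysis assumes that the best reward in a category is a function of this representation (their Eq. 3). They also tried adding quantile and top-$k$ features, which helped on one data set and hurt on another (their Appendix C.6). This leaves the main design question open: *what should a category tell the filter about its arms?*

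Suppose that each retailer on a platform publishes a digest of its current stock. When a customer arrives, the platform reads the digests and queries a few full inventories. A digest could contain moments, a Bloom filter, or the output of a neural set encoder. The number of possible encoders is doubly exponential in the inventory size, so they can be neither enumerated nor treated as experts.

We show that there is no need to search among them. One greedy rule matches every encoder on every instance, at a logarithmic cost in resources. Our contributions are as follows.

**Problem Formulation and Proposed Framework:** We measure regret against the best bi-level policy of a given size, with no assumption on its representation or its filter. Our algorithm, Shortlist-Bandit, alternates between listing arms for poorly served users and opening categories by expected improvement.

**Theoretical Analysis:** Each alternation halves the gap to the best policy, up to estimation error (Theorem 5.2). This gives a regret bound whose leading term is that of a flat upper confidence bound (UCB) algorithm (Theorem 5.1). With longer lists, a greedy rule is near-optimal without additional openings (Theorem 5.3).

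**Lower Bounds:** We show that a fixed representation can fail, that exact optimization is intractable, and that independence cannot simply be dropped (Theorem 5.4).

## 2 Related Works

Hierarchical bandits have been studied under tree-structured priors (Hong et al., 2022) and under assumptions relating rewards to a given arm hierarchy (Sen et al., 2021). Hron et al. (2020) show that uncoordinated exploration in a two-stage recommender can have linear regret. Communication-constrained bandits, such as those of Lau et al. (2026), restrict the feedback rather than the description of the arms. The closest work is that of Qi et al., whose guarantee concerns one fixed representation.

Information retrieval uses both sampled documents (Si & Callan, 2003) and moments (Aly et al., 2013; Bruch et al., 2024) to decide which collections to search. For membership queries, Bercea et al. (2024) give filters of near-optimal size under product distributions. In cryptography, presampling replaces advice about a random table by fixed entries (Unruh, 2007; Coretti et al., 2018). This is similar in spirit to our result, but the entries depend on the advice function, and their number grows with the advice length times the number of entries read. We know of no earlier efficient algorithm that competes with all representations for general rewards.

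Our proof uses several known ideas:

- the analysis of greedy and adaptive greedy maximization (Nemhauser et al., 1978; Golovin & Krause, 2011);
- the fact that rejected elements do not affect a greedy solution (Barbosa et al., 2015);
- self-bounding concentration for submodular functions (Vondrák, 2010; Boucheron et al., 2013);
- the control of selection bias by description length (Russo & Zou, 2016).

The new step is an alternating construction that keeps the unlisted arms independent and makes its own progress an upper bound on what any other representation can add.

## 3 Problem Definition

There are $N$ categories and a finite item set $\mathcal I$, for example all feature vectors of a given precision. Our bounds depend on $\mathcal I$ only through $\log|\mathcal I|$.

In each round, category $c$ receives a *pool* $X_c$ of $K_c$ independent draws from an unknown distribution $P_c$ on $\mathcal I$. Let $K=\sum_cK_c$. A user $u$ is drawn from an unknown distribution. Users and pools are independent of each other and of the past.

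An arm is a user–item pair. Recommending $x$ to $u$ yields an unknown mean reward $h(u,x)\in[0,1]$ plus conditionally $\alpha$-sub-Gaussian noise.

**Bi-level Policies.** Let $b\ge1$ and $1\le B\le N$. A *$(b,B)$-policy* acts as follows.

1. Before the user arrives, it computes a representation $\nu_c(X_c)\in\{0,1\}^b$ of each pool.
2. Given $u$ and $\nu_1,\dots,\nu_N$, it opens at most $B$ pools. Each choice may depend on the pools already opened.
3. It recommends an item from an opened pool.

All of these maps are arbitrary and may share a random seed. The representation must not depend on the current user, since otherwise it could simply report the best score in the pool.

For a score function $f$ with values in $[0,1]$, let $V^*_{b,B}(f)$ be the supremum of the expected score over all $(b,B)$-policies.

**Learning Objective.** The learner chooses a bi-level policy in each round, using past users, pools and rewards. Its regret over $T\ge2$ rounds is

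$$R(T)=T\,V^*_{b,B}(h)-\mathbb E\sum_{t=1}^Th(u_t,x_t).$$

Let $V_{\rm flat}$ be the expected reward of the best of all $K$ arms. Suppose that the user and some $b$-bit representation determine each category's best reward, which is the analogue of the assumption of Qi et al. Then $V^*_{b,1}(h)=V_{\rm flat}$, and $R(T)$ is the usual pseudo-regret.

**Notation.** For a collection $Y$ of items, $f(u,Y)=\max_{y\in Y}f(u,y)$. Maxima over empty sets are zero. We write $X_{-c}$ for all pools except $X_c$, $a_+=\max(a,0)$, and $\kappa=1/\ln2<3/2$.

## 4 Proposed Framework

**Overview of Shortlist-Bandit.** The arm level supplies an optimistic score $f$. The category level turns $f$ and a log of past users and pools into a policy. This policy makes $M=J(2bN+3B)$ moves in $J$ stages.

> **Algorithm 1: Shortlist-Bandit**
>
> Set $J=\lceil\log_2T\rceil$. In each round $t$:
>
> 1. If $t=1$, or the determinant $D_{t-1}$ of Section 4.2 has more than doubled since the epoch began, start a new epoch and freeze $f$ by Eq. (2). Divide the epoch into blocks of lengths $M,2M,4M,\dots$
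> 2. In the first block, open any category and recommend any of its arms.
> 3. In a later block, split the users and pools of the preceding block into $M$ equal batches, and run the policy of Section 4.1.
> 4. Observe the reward and update the arm-level model.

### 4.1 First Level: Category-level Recommendation

In each stage, categories $1,\dots,N$ take turns making $2b$ *listing moves* each. The stage ends with $3B$ *opening moves*. Move $s$ has its own batch $\mathcal D_s$ of $n$ samples $(u',X'_1,\dots,X'_N)$.

The state consists of the following.

- The *record* $\sigma_c$ is the sequence of items listed from $X_c$, with their multiplicities.
- The *residual pool* $Y_c$ is the subsequence of unlisted entries of $X_c$. Its length is $r_c$.
- The set $U_c$ contains the items that may still occur in $Y_c$.
- The set $O$ contains the opened categories.
- The *incumbent* $W$ is the highest score $f(u,x)$ among listed items and opened pools.

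Initially the records and $O$ are empty, $U_c=\mathcal I$, and $W=0$.

**Listing Move $s$ for Category $c$.** If $r_c=0$, do nothing. Otherwise, for each sample in $\mathcal D_s$, replay moves $1,\dots,s-1$ for user $u'$, using the actual pool $X_c$ and the sampled pools $X'_{-c}$. Call the resulting state $(O',W')$. Let $\widehat g(y)$ be the batch average of

$$\mathbf 1\{c\notin O'\}\,\big(f(u',y)-W'\big)_+.\tag{1}$$

Rank $U_c$ by decreasing $\widehat g$, breaking ties in a fixed order. List the highest-ranked item $x$ that occurs in $Y_c$. Delete $x$ and every item ranked above it from $U_c$. If $r_c$ becomes zero, set $U_c=\emptyset$.

**Opening Move $s$.** For each unopened $c$ with $r_c>0$, take the $nK_c$ category-$c$ draws in $\mathcal D_s$ and discard those outside $U_c$. Cut the rest into consecutive groups of size $r_c$, dropping any remainder.

Let $\widehat e_c$ be the average of $(f(u,Y)-W)_+$ over these groups $Y$. Set $\widehat e_c=0$ if there is no group or if $r_c=0$. Open an unopened category with the largest $\widehat e_c$, if one remains, breaking ties by index.

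Listing moves use neither the current user nor the other current pools. They can therefore all be made in advance, and the final record $\sigma_c$ is the category representation. Each opening move uses only the parts of the records that precede it. By Lemma C.1, these determine the sets $U_c$.

### 4.2 Second Level: Arm-level Recommendation

After the last move, we recommend an item attaining $W$. If it is a listed item, we count its category as one more opening.

We assume that $h(u,x)=\langle\theta,\phi(u,x)\rangle$ in a separable Hilbert space, with $\|\phi\|\le1$ and $\|\theta\|\le S$. The normalized neural tangent kernel is one such choice. Fix $\lambda\ge1$, and put

$$\phi_t=\phi(u_t,x_t),\qquad \Sigma_t=\lambda\mathbf I+\sum_{i\le t}\phi_i\phi_i^\top,\qquad D_t=\det(\Sigma_t/\lambda).$$

Let $\widehat\theta_t$ be the ridge estimate, and let $\beta_t=\alpha\sqrt{\ln D_t+2\ln T}+\sqrt\lambda S$. An epoch beginning in round $t$ uses

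$$f(u,x)=\operatorname{clip}_{[0,1]}\Big(\langle\widehat\theta_{t-1},\phi(u,x)\rangle+\beta_{t-1}\|\phi(u,x)\|_{\Sigma_{t-1}^{-1}}\Big).\tag{2}$$

This is the rarely switching UCB rule of Abbasi-Yadkori et al. (2011).

## 5 Theoretical Analysis

### 5.1 Preliminaries for Theoretical Analysis

Let $\Gamma$ be the supremum of $\ln D_T$ over sequences of $T$ arms. Up to a logarithm, this is the largest effective dimension $\widetilde d$ of such a sequence. Put

$$\beta=\alpha\sqrt{\Gamma+2\ln T}+\sqrt\lambda S,\qquad Q=3bN\log_2(3|\mathcal I|)+18BN.$$

Fix $f$ and the batches. A superscript $s$ denotes the state after move $s$. The two kinds of moves estimate

$$g_c^s(y)=\mathbb E\big[\mathbf 1\{c\notin O^s\}(f(u,y)-W^s)_+\,\big|\,X_c\big],$$

$$e_c^s=\mathbb E_{Y\sim P_c(\cdot\mid U_c^s)^{\otimes r_c^s}}\big(f(u,Y)-W^s\big)_+.$$

The largest remaining gains are $\tau_c^s=\max_{y\in U_c^s}g_c^s(y)$ and $e^s=\max_{c\notin O^s}e_c^s$.

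### 5.2 Regret Analysis

**Theorem 5.1.** *In every round, Shortlist-Bandit lists at most $2b\lceil\log_2T\rceil$ items per category and opens at most $3B\lceil\log_2T\rceil+1$ categories. It uses $\operatorname{poly}(T,K,b,\log|\mathcal I|)$ arithmetic operations and kernel evaluations. For all user and item distributions,*

$$R(T)\le4\beta\sqrt{\Gamma T}+3JMQ(1+2\Gamma)+3.$$

The proof is in Appendix A. For constant $\alpha,\lambda,S$, the bound is

$$\widetilde O\Big(\widetilde d\sqrt T+\widetilde d\,N^2b\,\big(b\log|\mathcal I|+B\big)\Big).$$

There is no approximation error for a category-level model and no complexity term for a class of encoders. The pool sizes do not appear.

The second term is the cost of collecting unlabeled samples. Given a sampler for users and pools, we can instead draw fresh batches of size $QT$ in each round, and this term becomes a constant.

### 5.3 Category-level Recommendation Analysis

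The central result makes no assumption on the form of the score function.

**Theorem 5.2.** *Fix any $f$ with values in $[0,1]$ and any $J,n\ge1$, and draw the batches independently. There is a function $\xi\ge0$ of the batches, with $\mathbb E\xi\le Q/n$, such that the expected score of the policy in Section 4.1 is at least*

$$(1-2^{-J})\,V^*_{b,B}(f)-\xi.$$

The proof, in Appendix B, rests on the following inequality, which holds after every move:

$$V^*_{b,B}(f)\le\mathbb EW^s+\kappa B\,\mathbb Ee^s+b\sum_c\mathbb E\tau_c^s.\tag{3}$$

In words, one bit of any representation is worth at most the gain of the best item that could still be listed. One opening by any filter is worth at most $\kappa$ times our best next opening.

**Remark 1 (How many bits are needed).** The theorem determines the required representation size on each instance, up to logarithmic factors in size and openings. If our policy misses a target value by more than $2^{-J}+\xi$, then no $(b,B)$-policy attains that target. Otherwise, our records nearly attain it with $O(bJ\log(K|\mathcal I|))$ bits per category.

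**Remark 2 (Serving time).** The resources we save are representation size and access to the current pools. Computing $\widehat e_c$ scores logged items, so this implementation is not faster than flat scoring. A category-level network with input $(u,\sigma_c,W)$ can replace it. Eq. (5) below then holds with that network's estimation errors.

When $N$ is small, additional openings may be unaffordable. A longer list avoids them, even against representations computed jointly from all pools.

Suppose that $h$ and the distributions are known. Greedily list $m$ items from the union of the pools to maximize $F(L)=\mathbb E_u h(u,L)$, breaking ties in a fixed order. Record their multiplicities in each pool. Given this record and the user, open the $B$ categories that maximize the conditional expected reward of the best listed or opened item. Let $V_m$ be the expected reward of recommending that item.

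**Theorem 5.3.** *Let $1\le b_0\le m$. Any policy that computes one $b_0$-bit string from all pools, and then opens $B$ categories simultaneously based on this string and the user, has expected reward at most $(1+\sqrt{b_0/m})\,V_m$.*

### 5.4 Lower Bounds

**Theorem 5.4.** *In (a) and (b), let $N\ge10$, let each pool have size $k\ge10$, and let $d=\lceil16\ln K\rceil$.*

*(a) There is an instance with users and items in $\{\pm d^{-1/2}\}^d$ and reward $h(u,x)=(1+\langle u,x\rangle)/2$ such that*
$$V^*_{b,B}(h)\le V_{\rm flat}-1/11\qquad\text{whenever } b\le k/10 \text{ and } B\le N/10.$$

*(b) Allow the entries within a pool to be dependent. For any $b$ and $T\le2^b/(12N)$, consider a learner using at most $k/10$ bits per category and $N/10$ openings. On some instance with $V^*_{b,1}(h)=V_{\rm flat}$, its regret is at least $T/12$, even if it knows $h$.*

*(c) Computing an optimal $(1,1)$-policy is NP-hard, even for two categories with known distributions and rewards.*

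Theorems 5.3 and 5.4 are proved in Appendix D.

Part (a) also applies when $u$ is a hidden parameter drawn once and the representation is fixed in advance. A filter that is told $u$ can simulate the learner's history from its seed, so the same loss applies in each round.

On this instance, the mean and standard deviation are determined by $d$ coordinate counts, and so take $O(\log^2K)$ bits. Thus, for large $k$, every method that filters with them and opens at most $N/10$ categories has pseudo-regret at least $T/11$ for some linear reward. The assumption in Eq. 3 of Qi et al. fails on this instance, and cannot be removed from their guarantee.

## 6 Conclusion

When arms are drawn independently within categories, greedy shortlists and expected improvement match every category representation up to logarithmic factors in resources. They can be learned in polynomial time with the leading regret term of flat UCB.

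We have not optimized the additive regret term, and we report no experiments. It remains open whether lists of logarithmic overhead suffice against representations computed jointly across categories, which arise in deeper hierarchies.

## A Proof of the Regret Bound (Theorem 5.1)

We use three standard facts (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemmas 11–12; Abbasi-Yadkori, 2012, for Hilbert spaces).

1. With probability at least $1-1/T$, we have $|\langle\widehat\theta_t-\theta,\phi\rangle|\le\beta_t\|\phi\|_{\Sigma_t^{-1}}$ for all $t$ and $\phi$.
2. For $i\le t$, we have $\|\phi\|^2_{\Sigma_i^{-1}}\le(D_t/D_i)\|\phi\|^2_{\Sigma_t^{-1}}$.
3. We have $\sum_{t\le T}\|\phi_t\|^2_{\Sigma_{t-1}^{-1}}\le2\Gamma$.

Let $f_t$ be the score used in round $t$, and abbreviate $V^*_{b,B}$ to $V^*$. The regret in that round is the expectation of

$$\underbrace{V^*(h)-V^*(f_t)}_{I_1}+\underbrace{V^*(f_t)-f_t(u_t,x_t)}_{I_2}+\underbrace{f_t(u_t,x_t)-h(u_t,x_t)}_{I_3}.$$

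**Arm-level error.** On the event in fact 1, we have $f_t\ge h$, so $I_1\le0$. The epoch rule and fact 2 give $I_3\le2\sqrt2\,\beta\|\phi_t\|_{\Sigma_{t-1}^{-1}}$. By fact 3 and Cauchy–Schwarz, these terms sum to at most $4\beta\sqrt{\Gamma T}$. The complementary event contributes at most $2$ to the expected sum of $I_1+I_3$.

**Category-level error.** An epoch starts at a stopping time, so the subsequent users and pools are independent of its frozen score. Its first block contributes at most $M$.

Block $j\ge1$ has length $M2^j$ and batch size $2^{j-1}$. By Theorem 5.2, the mean of $I_2$ given the past is at most $2^{-J}+\xi_j$, where $\xi_j\ge0$ and $\mathbb E\xi_j\le Q/2^{j-1}$.

Define the blocks as if the epoch never ended. This can only increase the sum of the $\xi_j$ terms. Only $j\le J$ can occur, so apart from the $2^{-J}$ terms an epoch contributes at most $M+2JMQ\le3JMQ$.

There are at most $1+\Gamma/\ln2\le1+2\Gamma$ epochs, and $T2^{-J}\le1$. Adding the two errors proves the regret bound.

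**Resources.** The numbers of listed items and openings follow from the schedule.

For the running time, process moves in increasing order for all pools in the batches and the current round. There are at most $N(Mn+1)$ such pools. For each pool and listing move, store the new record and the $n$ triples $(u',\mathbf 1\{c\notin O'\},W')$.

These data determine $\widehat g(y)$ and membership in $U_c$ for any $y$, using $O(Mn)$ score evaluations. A replay therefore needs only stored data and opening moves, with no recursion. Only items occurring in these pools are evaluated, so $\mathcal I$ is never enumerated.

The filter recovers the same data from $\sigma_c$ by abandoning each replay as soon as it opens $c$. Since $Mn\le T$, the total time is polynomial. ∎

## B Guarantee for the Category Level (Proof of Theorem 5.2)

Fix the batches. For an estimate $\widehat a$ of $a$, define

$$\operatorname{err}(\widehat a,a)=\max\{0,\ \widehat a-\kappa a,\ \kappa a/2-\widehat a\}.$$

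Suppose that $\widehat a'\le\widehat a$ and that both errors are at most $\eta$. Then $\kappa a'/2\le\kappa a+2\eta$, so

$$a'\le2a+3\eta.\tag{4}$$

For a listing move, let $\eta^s=\max_{y\in\mathcal I}\operatorname{err}(\widehat g(y),g_c^{s-1}(y))$. For an opening move, let $\eta^s=\max_{c\notin O^{s-1}}\operatorname{err}(\widehat e_c,e_c^{s-1})$. For a move that does nothing, let $\eta^s=0$. Put $\Delta^s=\mathbb E[W^s-W^{s-1}]$.

Consider a stage that ends with move $\ell$.

**Listing moves.** Suppose that move $s$ of this stage lists $x$ from category $c$. The incumbent increases by $(f(u,x)-W^{s-1})_+$, which is zero if $c$ is already open. Hence

$$\mathbb E[W^s-W^{s-1}\mid X_c]=g_c^{s-1}(x).$$

For fixed $X_c$, every $g_c^s(y)$ is nonincreasing in $s$, because $O$ and $W$ only grow. Every item of $U_c^\ell$ was ranked below $x$ at move $s$. By (4), $\tau_c^\ell\le2g_c^{s-1}(x)+3\eta^s$. If the move does nothing, then $\tau_c^\ell=0$. Therefore

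$$\mathbb E\tau_c^\ell\le2\Delta^s+3\mathbb E\eta^s.$$

**Opening moves.** Suppose that move $s$ opens $c$. By Lemma C.1(iii), its conditional expected gain is $e_c^{s-1}$. The records do not change during the rest of the stage, so (4) gives $e^\ell\le e^{s-1}\le2e_c^{s-1}+3\eta^s$. If no category remains, then $e^\ell=0$. Therefore

$$\mathbb Ee^\ell\le2\Delta^s+3\mathbb E\eta^s.$$

**One stage halves the gap.** Let $v_j$ be the expected incumbent after stage $j$, with $v_0=0$. Let $\zeta_j=\frac32\sum_s\mathbb E\eta^s$, where the sum is over that stage.

Add the inequalities for all moves of the stage and divide by two:

$$b\sum_c\mathbb E\tau_c^\ell+\tfrac32B\,\mathbb Ee^\ell\le v_j-v_{j-1}+\zeta_j.$$

Since $\kappa<3/2$, Lemma C.3 gives $V^*(f)-v_j\le v_j-v_{j-1}+\zeta_j$. Equivalently,

$$V^*(f)-v_j\le\tfrac12\big(V^*(f)-v_{j-1}\big)+\tfrac12\zeta_j.$$

Iterating gives

$$V^*(f)-v_J\le2^{-J}V^*(f)+\xi,\qquad \xi=\sum_{j=1}^J2^{j-J-1}\zeta_j.\tag{5}$$

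Finally, average over the batches. Lemma C.4 gives

$$\mathbb E\zeta_j\le\frac3{2n}\big(2bN\log_2(3|\mathcal I|)+12BN\big)=\frac Qn.$$

The weights in $\xi$ sum to less than one, so $\mathbb E\xi\le Q/n$. ∎

## C Lemmas for the Category Level

**Lemma C.1.** *Fix $f$ and the batches. After every move, the following hold for each $c$.*

*(i) The record $\sigma_c$ is a function of $X_c$, and $U_c,r_c$ are functions of $\sigma_c$. A pool produces a given attainable record exactly when the listed items have their recorded multiplicities and all other entries lie in $U_c$.*

*(ii) Whether $c\in O$ is a function of $(u,\sigma_c,X_{-c})$. When $c\notin O$, so are $O$ and $W$.*

*(iii) Given $\sigma_c$, the residual pool has law $P_c(\cdot\mid U_c)^{\otimes r_c}$. If $c\notin O$, it has the same law given $u$, all records, $O$ and the opened pools.*

**Proof.** We prove (i) and (ii) together by induction. Both hold initially, and opening moves do not change records.

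At a listing move for $c$, part (ii) for the preceding move shows that (1) depends on $X_c$ only through the old record. The ranking is therefore determined by that record. The new entry is $(x,j)$ exactly when $Y_c$ contains $j$ copies of $x$ and all its other entries rank below $x$. This proves (i).

A record determines its earlier versions. Until $c$ is opened, the updates of $O$ and $W$ use nothing about $X_c$ except these versions. This proves (ii).

By (i), conditioning on the record and on the positions of the listed items restricts each remaining entry separately to $U_c$. This proves the first claim of (iii). By (ii), the additional conditioning concerns only $(u,X_{-c})$, which is independent of $X_c$. ∎

**Lemma C.2.** *Let $y_1,\dots,y_r$ be independent, and let $\rho$ be a probability measure. For $z$ in a set of size at most $2^b$, let*

$$Z_z=\int\max_i\psi_{z,i}(\omega,y_i)\,\rho(d\omega),$$

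*where $\psi_{z,i}\ge0$ and $\int\psi_{z,i}(\omega,y)\rho(d\omega)\le\tau$ for every possible value $y$ of $y_i$. Then, for all $\gamma>0$,*

$$\mathbb E\max_z\Big(Z_z-\frac{e^\gamma-1}{\gamma}\,\mathbb EZ_z\Big)\le\frac{\tau b\ln2}{\gamma}.$$

**Proof.** The case $\tau=0$ is trivial. Otherwise we use Theorem 6.12 of Boucheron et al. (2013). It concerns a nonnegative function $H$ of independent variables, and functions $H_i$ not depending on variable $i$, such that $0\le H-H_i\le1$ and $\sum_i(H-H_i)\le H$. It states that $\ln\mathbb Ee^{\gamma H}\le(e^\gamma-1)\mathbb EH$.

Let $Z_z^{(i)}$ omit index $i$ from the maximum. Then $0\le Z_z-Z_z^{(i)}\le\tau$. For each $\omega$, at most one omission changes the maximum, and it changes it by at most its value. Hence $\sum_i(Z_z-Z_z^{(i)})\le Z_z$.

Applying the cited theorem to $Z_z/\tau$ gives

$$\mathbb E\exp\Big(\frac\gamma\tau\Big(Z_z-\frac{e^\gamma-1}{\gamma}\mathbb EZ_z\Big)\Big)\le1.$$

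Sum over $z$ and apply Jensen's inequality. ∎

**Lemma C.3.** *For any fixed batches, inequality (3) holds for every $0\le s\le M$.*

**Proof.** We omit the superscript $s$. Fix a competing $(b,B)$-policy and its seed, and let $A_c$ indicate that it opens $c$. Before opening $c$, it knows $X_c$ only through $\nu_c$. Hence $A_c=A_c(\nu_c,u,X_{-c})$.

If its recommendation is on our lists or in a pool that we opened, its score is at most $W$. Its score is therefore always at most

$$W+\sum_cA_c\,\mathbf 1\{c\notin O\}\big(f(u,Y_c)-W\big)_+.\tag{6}$$

Fix $c$ and condition on $\sigma_c$. Let $\omega=(u,X_{-c})$, with law $\rho$. For $z\in\{0,1\}^b$, define

$$\psi_z(\omega,y)=A_c(z,\omega)\,\mathbf 1\{c\notin O\}\big(f(u,y)-W\big)_+.$$

By Lemma C.1(ii), this is a fixed function of $\omega$ and $y$. For $y\in U_c$, its integral is at most $g_c(y)\le\tau_c$. By Lemma C.1(iii), the entries of $Y_c$ are independent. Lemma C.2 therefore applies.

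Since $\omega$ is independent of $X_c$, the $c$-th summand of (6) has conditional expectation $\mathbb E[Z_{\nu_c}\mid\sigma_c]$. For each fixed $z$,

$$\overline Z_z:=\mathbb E[Z_z\mid\sigma_c]=\int A_c(z,\omega)\,\mathbf 1\{c\notin O\}\,e_c\ \rho(d\omega).$$

Taking $\gamma=\ln2$ in Lemma C.2 gives

$$\mathbb E[Z_{\nu_c}\mid\sigma_c]\le\kappa\,\mathbb E[\overline Z_{\nu_c}\mid\sigma_c]+b\tau_c=\kappa\,\mathbb E[A_c\mathbf 1\{c\notin O\}e_c\mid\sigma_c]+b\tau_c.$$

Average over $\sigma_c$ and sum over $c$. The claim follows from $\mathbf 1\{c\notin O\}e_c\le e$ and $\sum_cA_c\le B$. ∎

**Lemma C.4.** *Averaged over the batches, user and pools, $\mathbb E\eta^s\le\log_2(3|\mathcal I|)/n$ for a listing move, and $\mathbb E\eta^s\le4N/n$ for an opening move.*

**Proof.** Let $\widehat a$ be the average of $j$ independent variables in $[0,1]$, each with mean $a$. On $[0,1]$ we have $2^x\le1+x$ and $2^{-x}\le1-x/2$. Hence $\mathbb E2^{j(\widehat a-\kappa a)}\le1$ and $\mathbb E2^{j(\kappa a/2-\widehat a)}\le1$, so

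$$\mathbb E\,2^{\,j\operatorname{err}(\widehat a,a)}\le3.\tag{7}$$

Condition on the current user and pools, and on the batches before $\mathcal D_s$. At a listing move, the terms (1) are independent with mean $g_c^{s-1}(y)$. Summing (7) over $y$ and applying Jensen's inequality proves the first claim.

At an opening move, categories with $r_c=0$ have zero error. Fix an unopened $c$ with $r_c>0$, and let $q=P_c(U_c)$, which is positive almost surely. The number of retained draws is $H\sim\operatorname{Bin}(nK_c,q)$.

Given $H$, the $j=\lfloor H/r_c\rfloor$ groups are independent with law $P_c(\cdot\mid U_c)^{\otimes r_c}$. By (7), the conditional mean error is at most $4/(j+1)$. This also holds when $j=0$.

Now $j+1\ge(H+1)/r_c$ and $\mathbb E[1/(H+1)]\le1/(nK_cq)$. The mean error is therefore at most $4r_c/(nK_cq)$.

It remains to show that $\mathbb E[r_c/q]\le K_c$, where the ratio is taken to be zero when $r_c=0$. Refine each listing move so that it reveals the multiplicity of one item at a time, in rank order. Revealing an item of mass $p$ changes $(r,q)$ to $(r',q-p)$, where

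$$r'\sim\operatorname{Bin}\big(r,(q-p)/q\big).$$

The expected ratio is unchanged if $p<q$, and is zero otherwise. The ratio is thus a supermartingale starting at $K_c$, and optional stopping gives the bound. Summing the errors over categories proves the second claim. ∎

## D Proofs of Theorems 5.3 and 5.4

**Proof of Theorem 5.3.** Fix the competitor's seed, and condition on the greedy record, with list $L$. This record occurs exactly when the listed items have their recorded multiplicities and every other entry ranked below the chosen item at each step. The residual entries are therefore independent. If there are none, the list is already optimal.

Otherwise, the current marginal gain of any possible residual item is at most each of the $m$ greedy gains. These gains sum to $F(L)$, so it is at most $\tau=F(L)/m$.

For a string $z$, let $\psi_{z,i}(u,y)=(h(u,y)-h(u,L))_+$ if the competitor opens the category of residual entry $i$ on input $(z,u)$. Otherwise let it be zero. With $Z_z$ as in Lemma C.2, the competitor's conditional value is at most $F(L)+\mathbb E\max_zZ_z$.

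Write our conditional value as $F(L)+G$. We could open the categories prescribed by any fixed $z$, so $\mathbb EZ_z\le G$.

Take $\gamma=\sqrt{b_0/m}\le1$. Then $(e^\gamma-1)/\gamma\le1+\gamma$, and Lemma C.2 gives

$$F(L)+\mathbb E\max_zZ_z\le F(L)+(1+\gamma)G+\frac{b_0F(L)}{m\gamma}=(1+\gamma)\big(F(L)+G\big).$$

Average over the record. ∎

**Proof of Theorem 5.4(a).** Choose $K$ vectors in $\{\pm d^{-1/2}\}^d$ with pairwise inner products at most $1/2$. They exist because a random pair violates this bound with probability at most $e^{-d/8}\le K^{-2}$. Let users and items be uniform on these vectors.

The item $x=u$ is present in some pool with probability at least $1-1/e$. Apply Lemma C.3 with $s=0$ and $f(u,x)=\mathbf 1\{u=x\}$. Here $W^0=0$, $e^0\le1/N$ and $\tau_c^0=1/K$. A policy therefore recommends this item with probability at most

$$\kappa B/N+b/k<1/4.$$

Missing it when it is present costs at least $1/4$. The expected loss is at least $(1-1/e-1/4)/4>1/11$.

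**Proof of (b).** For each category, draw $2^b$ independent template pools as in (a). In each round, each category uses a uniformly chosen template. Reporting the template index gives a $(b,1)$-policy of value $V_{\rm flat}$.

In any round, with probability at least $1-NT/2^b\ge11/12$, no category repeats an earlier index. Conditional on this event, the current pools have the law in (a) and are independent of the history. The learner then loses at least $1/11$ in expectation. Its loss against the best arm is nonnegative otherwise.

Its regret, averaged over templates, is therefore at least $T/12$. Some choice of templates attains this bound.

**Proof of (c).** Take a graph $(\mathcal V,\mathcal E)$ and orient its edges. Category 1 contains one uniformly random vertex. Category 2 contains a fixed item of reward $1/2$. The user is a uniformly random edge $(i,j)$, and gives reward $1$ to vertex $i$, reward $0$ to vertex $j$, and reward $1/2$ to all other vertices.

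A one-bit representation of category 1 is a partition of $\mathcal V$. If it separates $i$ from $j$, the best filter gains $1/(2|\mathcal V|)$ over the baseline $1/2$ for this user. Otherwise it gains nothing. The value of the partition is

$$\frac12+\frac{\text{number of cut edges}}{2|\mathcal V||\mathcal E|}.$$

Maximizing this value is the maximum cut problem. ∎
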